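# Equilibria, Exact Regulation, and Accuracy Limits for Non-Communicating Aerial Robots Carrying an Unknown Deformable Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns $N$ aerial robots that carry an unknown, possibly deformable load without exchanging messages. Each robot measures its own force, its velocity, and its position from a private origin. The robots share a clock and the directions of their axes, and only the leader knows the goal. The robots are double integrators, and the load has finitely many degrees of freedom and no air drag.

We prove that a slow set-point controller that converges exponentially when all robots know the goal in a common frame can also be run without that knowledge. It must move along exponentially stable equilibria, and the load stiffness must be nondegenerate at the start and at the goal. No load model is used, although the tuning must be slow enough for the load at hand. With exact sensors the error tends to zero. In particular, a damped rope or net can be brought from any initial state to a prescribed formation, if taut strands connect the robots at the initial set-point and at the goal.

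The method accelerates the team so as to tilt the apparent gravity, and acceleration cannot be avoided. For a family of two-robot loads with force errors $\varepsilon$ and accelerations at most $a$, the best worst-case height error is of order $\varepsilon/a$ when $a$ and $\varepsilon/a$ are small, with or without communication.

## I. Introduction

Teams of aerial robots can carry objects that are too heavy or too large for one vehicle. Force-based leader–follower control lets them do so without a radio link, since each follower reacts only to the force that it feels. Its accuracy, however, depends on a model of the load.

Gabellieri, Tognon, Sanalitro, and Franchi [1] quantified this dependence for two robots and a rigid beam. An error in the center of mass (CoM) produces a pitch error inversely proportional to the internal force, and neither robot can detect it at equilibrium. They left larger teams, deformable objects, and adaptive laws open.

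Deformable loads make the problem harder. A rope or net may have an unknown number of degrees of freedom and an unknown nonlinear elastic law, so there is no short list of parameters to adapt. There is also no rigidity constraint from which a robot could infer where its teammates are. We ask whether exact regulation is still possible, and at what cost.

### A. Related Works

Communication-less transport of rigid loads was developed in [2]–[4]. The adaptive laws in [5], [6] handle unknown inertial parameters, but they concern non-deformable loads and give every robot the reference trajectory. Relative grasp positions are estimated in [7], [8] by combining the measurements of several robots through the rigidity of the object.

For flexible objects, [9] studies communication-free transport along one axis with a linear elastic model. The recent regulators in [10], [11] are model-based. Model-free deformation control [12] observes the object with a camera. We know of no exact regulation result that dispenses at once with a model, load sensing, communication, and a common origin.

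Several of our ingredients have precedents. Rotating an object along with the apparent gravity is a known way to avoid sloshing [13]. Feeding a residual back into the plant to obtain a gradient appears in iterative feedback tuning [14] and in equilibrium propagation [15]. Set-point corrections made at successive equilibria were used in [16]. The new step is to use the symmetry of an unknown load as a position sensor.

### B. Contributions of the Work and Outline of the Paper

Under the model of Sec. II, the contributions are as follows.

- We give a maneuver that rotates any equilibrium of any load rigidly when the robots agree on the goal. Disagreement acts exactly as a set-point shift (Theorem 1).
- We obtain exact regulation along a branch of exponentially stable equilibria with nondegenerate endpoints, given exact sensors and slow enough tuning. Force errors cause a proportional error (Theorem 2).
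- We verify the hypotheses for damped ropes and nets whose taut strands connect the robots at both endpoints. For the beam of [1], taken slender and with known cables, we remove the attitude error due to unknown mass, CoM, and length, locally in the initial shape (Corollaries 1 and 2).
- For a family of deformable loads, we prove a lower bound for all controllers and match its order for small $a$ and $\varepsilon/a$. At sufficiently low acceleration, no controller beats the error law of [1] on this family (Theorem 3).

Sec. II gives the model. Sec. III derives the tilted equilibria and the controller, and Sec. IV proves convergence. Sec. V treats nets and beams. Sec. VI studies the role of acceleration, and Sec. VII concludes.

## II. Background

The vectors $e_1,e_2,e_3$ form the standard basis, with $e_3$ pointing upward. A symbol without its robot index denotes the stacked vector.

### 1) Load Model

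The *load* is everything that hangs from the robots, cables included. It consists of masses $m_j>0$ at positions $x_j\in\mathbb R^3$, $j=1,\dots,n$. The vector $x$ lies in a smooth closed submanifold $\mathcal M\subseteq\mathbb R^{3n}$ that is invariant under rigid motions. This allows rigid parts and joints.

The $N\ge2$ robots are at $p_1,\dots,p_N$, and $q=(p,x)$. The elastic energy $E(q)$ is invariant under rigid motions and is $C^3$ on its open domain. The viscous forces $\psi_j(q,\dot q)$ on the masses and $\psi^R_i(q,\dot q)$ on the robots are $C^1$ and vanish at rest. They rotate with the system and do not change when a common vector is added to all positions or to all velocities. The dynamics are

$$
m_j\ddot x_j=-\nabla_{x_j}E+\psi_j-m_jge_3+n_j,\qquad f_i=\nabla_{p_i}E-\psi_i^R. \tag{1}
$$

Here the stacked reaction $(n_j)$ is normal to $\mathcal M$, and $f_i$ is the force of robot $i$ on the load. The robots know $g$ but none of the load data.

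### 2) Robot Model

As in [1], $\ddot p_i=u_i$. Robot $i$ measures $\dot p_i$ and $p_i-o_i$, where the origin $o_i$ is unknown. It also measures a force $\hat f_i$ with $\|\hat f_i(t)-f_i(t)\|\le\varepsilon$. The robots have parallel axes and a common clock.

Robot 1 is the leader and knows the goal point $\bar c$ in its own frame. Each robot keeps a guess $c_i$ of that point, with error $\tilde c_i=c_i-\bar c$ and $\tilde c_1=0$. We write all points in the world frame. The law of robot $i$ uses only differences of its own points, so it never needs $o_i$.

### 3) Controller

All robots use the admittance law

$$
M(u_i-\ddot\chi)=-B(\dot p_i-\dot\chi)-K(p_i-\chi-\sigma_i)-\hat f_i, \tag{2}
$$

with scalar gains $M,B,K>0$, a piecewise constant set-point $\sigma_i$, and a displacement $\chi(t)\in\mathbb R^3$ agreed before the flight. Unlike in [1], the followers also have a spring. They follow by moving its set-point.

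### 4) Closed-loop Model

The *held system with set-point $s$* is (1)–(2) with $\chi=0$ and $\sigma=s$. Its state is $z=(q,\dot q)$. We allow a disturbance $w$ consisting of the force errors and of a uniform extra acceleration field on the load.

For $w=0$, its equilibria are the critical points of

$$
U_s(q)=E(q)+g\sum_jm_je_3^\top x_j+\tfrac K2\|p-s\|^2 .
$$

**Assumption 1.** On an open set $\mathcal S\subseteq\mathbb R^{3N}$, there is a $C^2$ branch $z^{eq}(s)=(q^{eq}(s),0)$ of equilibria with Hurwitz linearization.

Define the spring stretch and its Jacobian by

$$
\varphi(s)=s-p^{eq}(s),\qquad A(s)=D\varphi(s).
$$

The equilibrium forces are $K\varphi(s)$. Since $q^{eq}(s)$ is a critical point of $U_s$, the gradient of $s\mapsto U_s(q^{eq}(s))$ is $K\varphi(s)$. Hence **$A(s)$ is symmetric**. It may be indefinite.

**Definition 1.** A set-point $s\in\mathcal S$ is *nondegenerate* if $A(s)v=0$ and $v_1=0$ imply $v=0$.

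In words, every relative displacement of the robots changes some force to first order. For the beam of [1], this means that the internal force is nonzero, as (16) below shows.

The task is specified by *set-point rules* $h_i$. Each takes the robot's position relative to the goal and its stretch, and is $C^1$ near the values considered. If all robots knew $\bar c$, running these rules slowly would give

$$
\dot s=H(s),\qquad H_i(s)=h_i\big(p_i^{eq}(s)-\bar c,\ \varphi_i(s)\big). \tag{3}
$$

The main example is the *formation rule* $h_i(d,y)=\bar d_i-d$, where $\bar d_i$ is the assigned offset of robot $i$. It gives $H(s)=\bar p-p^{eq}(s)$, with $\bar p_i=\bar c+\bar d_i$. This is ordinary integral position control.

**Assumption 2.** The solution of (3) from the initial set-point $s^0$ stays in $\mathcal S$ and converges to some $\bar s\in\mathcal S$ at which $DH(\bar s)$ is Hurwitz. Both $s^0$ and $\bar s$ are nondegenerate.

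Degenerate set-points may occur along the way.

## III. Equilibria under a Tilted Apparent Gravity

Gravity prevents a tilted copy of an equilibrium from being an equilibrium. A suitable common acceleration restores the missing symmetry. For $Q\in SO(3)$, put

$$
a_Q=g(Qe_3-e_3),\qquad D_Q=I_N\otimes(Q^\top-I_3).
$$

Apply to every robot and every mass the change of coordinates

$$
\xi\mapsto\xi'=\bar c+Q^\top(\xi-\chi-\bar c). \tag{4}
$$

**Theorem 1 (tilted equilibria).** *Apply (2) with $\ddot\chi=a_Q$ and $\sigma_i=c_i+Q(s_i-c_i)$. In the coordinates (4), the closed loop is exactly the held system with set-point*

$$
\sigma'=s+D_Q\tilde c, \tag{5}
$$

*disturbed only by force errors of size at most $\varepsilon$. Moreover,*

$$
Q^\top(\chi+\sigma_i-p_i)=\sigma_i'-p_i'. \tag{6}
$$

*If instead $Q=I_3$ and $\chi,\sigma$ are arbitrary, the closed loop is the held system with set-point $\sigma'=\sigma$ and extra acceleration field $-\ddot\chi$.*

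*Proof.* By invariance, the elastic and viscous forces at the primed state are $Q^\top$ times the original ones. The rotated reactions remain normal to $\mathcal M$.

Since $\ddot x_j'=Q^\top(\ddot x_j-\ddot\chi)$, the primed masses obey (1) with $ge_3$ replaced by $Q^\top(ge_3+\ddot\chi)$. This vector equals $ge_3$ in the first case and $ge_3+\ddot\chi$ in the second.

Multiplying (2) by $Q^\top$ gives

$$
M\ddot p_i'=-B\dot p_i'-K(p_i'-\sigma_i')-Q^\top\hat f_i,\qquad \sigma_i'=\bar c+Q^\top(\sigma_i-\bar c).
$$

This expression for $\sigma'_i$ gives (6). In the first case it equals $s_i+(Q^\top-I_3)\tilde c_i$, which is (5). ∎

The left side of (6) is available to robot $i$. We call it the robot's *reading*. If all guesses are correct, the equilibrium rotates rigidly and no reading changes, however soft the load is. Otherwise, the settled readings change by approximately $AD_Q\tilde c$.

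This signal cannot be used directly, because $A$ is unknown and may be indefinite. The robots therefore add it to their set-points and measure again. The second response is approximately $A^2D_Q\tilde c$, and $A^2$ is positive semidefinite.

**The control cycle.** Cycle $k$ has a duration parameter $\tau=\tau_k$ and an amplitude $\theta=\theta_k>0$. Let $Q_1,Q_3$ be rotations about $e_1,e_3$ through the angle $2\arcsin(\theta/2)$. For $\xi\in\mathbb R^3$ we have $\|(Q_l^\top-I_3)\xi\|=\theta\|e_l\times\xi\|$. Therefore

$$
\|D_{Q_l}\|=\theta,\qquad \|a_{Q_l}\|\le g\theta,\qquad \|D_{Q_1}v\|^2+\|D_{Q_3}v\|^2\ge\theta^2\|v\|^2 . \tag{7}
$$

Starting with $\chi=\dot\chi=0$, the robots perform Rest once. They then perform the other three phases for $l=1$, and again for $l=3$. Readings are taken at the end of a phase.

| Phase | Duration | $Q$ | $\sigma_i$ | $\ddot\chi$ | Stored value |
|---|---|---|---|---|---|
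| Rest | $\tau$ | $I_3$ | $s_i$ | $0$ | $y_i=$ reading |
| Turn | $\tau$ | $Q_l$ | $c_i+Q_l(s_i-c_i)$ | $a_{Q_l}$ | $r_{il}=$ reading $-\,y_i$ |
| Return | $3\tau$ | $I_3$ | $s_i$ | $-a_{Q_l}$ for $2\tau$, then $a_{Q_l}$ | none |
| Echo | $\tau$ | $I_3$ | $s_i+r_{il}$ | $0$ | $r'_{il}=$ reading $-\,y_i$ |

Each Return restores $\chi=\dot\chi=0$. Throughout the cycle,

$$
\|\chi\|\le g\theta\tau^2,\qquad \|\dot\chi\|\le g\theta\tau. \tag{8}
$$

At the end of the cycle, the robots update with a gain $\eta>0$:

$$
c_i^{k+1}=c_i^k-\frac{\eta}{\theta^2}\sum_{l\in\{1,3\}}(Q_l-I_3)\,r'_{il}\qquad(i\ge2), \tag{9}
$$

$$
s_i^{k+1}=\begin{cases}s_i^k,&k<k_0,\\ s_i^k+\eta\,h_i(s_i^k-y_i-c_i^k,\ y_i),&k\ge k_0.\end{cases} \tag{10}
$$

The first $k_0$ cycles only improve the guesses. No robot uses a measurement made by another robot.

## IV. Stability Analysis

**Theorem 2 (regulation of an unknown load).** *Let Assumptions 1 and 2 hold. Fix any initial guesses of the followers and any initial state in the region of attraction of $z^{eq}(s^0)$ for the held system. There are constants $\lambda,\delta,C>0$, depending on these data, with the following property. Define*

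$$
\omega_k=\frac{\varepsilon+e^{-\lambda\tau_k}}{\theta_k},
$$

*and suppose that $\eta,\theta_k,\omega_k\le\delta$ for all $k$ and that $\eta k_0\ge1/\delta$. Then, for every force error bounded by $\varepsilon$:*

1. *The guesses and set-points satisfy*
$$\limsup_{k\to\infty}\big(\|\tilde c^k\|+\|s^k-\bar s\|\big)\le C\limsup_{k\to\infty}\omega_k .$$
2. *If $\varepsilon=0$, the schedule $\tau_k=\tau_0+k$, $\theta_k=\tau_k^{-3}$ is admissible for large $\tau_0$, and it gives $z(t)\to z^{eq}(\bar s)$.*
3. *Suppose that $\theta,\tau$ are constant, that $\eta\le\theta$, and that $\|z(0)-z^{eq}(s^0)\|\le\theta$. Then $\|u_i(t)\|\le C\theta$ at all times. If the robots stop after sufficiently many cycles and hold their last set-points, then $\limsup_{t\to\infty}\|z(t)-z^{eq}(\bar s)\|\le C\omega$.*

*Proof.* The constants denoted by $C$ or implicit in $O(\cdot)$ do not depend on $k$, on the tuning, or on the force errors. We decrease $\delta\le1$ finitely many times.

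**Step 1: Robustness of the set-point iteration.** Note that $H(\bar s)=0$. Let $\|v\|_*^2=v^\top Xv$, where $X$ solves the Lyapunov equation for $DH(\bar s)$. There are $\mu>0$ and a closed $\|\cdot\|_*$-ball $\mathcal B\subset\mathcal S$ centered at $\bar s$ such that, for small $\eta$,

$$
\|s+\eta H(s)-\bar s\|_*\le(1-\eta\mu)\|s-\bar s\|_*\qquad(s\in\mathcal B). \tag{11}
$$

By nondegeneracy and continuity, we can shrink $\mathcal B$ and $\mu$ so that also

$$
\|A(s)v\|^2\ge\mu\|v\|^2\qquad(v_1=0,\ s\in\mathcal B\cup\{s^0\}). \tag{12}
$$

Choose $T$ such that the solution $s(t)$ of (3) lies in the ball of half the radius for $t\ge T$. Let $\mathcal K\subset\mathcal S$ be a compact neighborhood of $\mathcal B\cup s([0,T])$. Consider an iteration

$$
s^{k+1}=s^k+\eta\big(H(s^k)+\zeta^k\big),\qquad s^{k_0}=s^0 .
$$

The discrete Gronwall estimate for Euler's method gives $\|s^{k_0+j}-s(j\eta)\|=O(\eta+\max\|\zeta^k\|)$ for $j\eta\le T+1$. By (11), small $\zeta^k$ leave $\mathcal B$ invariant.

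Thus there is $\delta_1>0$ with the following property. As long as $\eta,\|\zeta^k\|\le\delta_1$, the iterates stay in $\mathcal K$, and they lie in $\mathcal B$ from $k_1=k_0+\lceil T/\eta\rceil$ onward.

**Step 2: Uniform settling.** Let $\mathcal K'\subset\mathcal S$ be a compact neighborhood of $\mathcal K$. There are $\rho,\lambda,C_0>0$ such that the held system with any set-point $s\in\mathcal K'$ satisfies

$$
\|z(t)-z^{eq}(s)\|\le C_0\big(e^{-\lambda t}\|z(0)-z^{eq}(s)\|+\|w\|_\infty\big) \tag{13}
$$

whenever the initial deviation and $\|w\|_\infty$ are at most $\rho$.

To see this, fix $\hat s\in\mathcal K'$ and use a chart around $z^{eq}(\hat s)$. The deviation $\tilde z=z-z^{eq}(s)$ obeys

$$
\dot{\tilde z}=(J+o(1))\tilde z+O(\|w\|),
$$

where $J$ is Hurwitz and $o(1)\to0$ as $(\tilde z,s)\to(0,\hat s)$. A quadratic Lyapunov function for $J$ yields (13) for $s$ near $\hat s$. Finitely many such neighborhoods cover $\mathcal K'$.

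Recall that $\varepsilon+e^{-\lambda\tau}=\theta\omega$. By (13), a Rest phase that starts within $\rho$ of $z^{eq}(s)$ ends within $C_1\theta\omega$ of it, for a fixed $C_1$.

The first Rest phase satisfies the same bound. Indeed, the undisturbed trajectory comes within $\rho/2$ of $z^{eq}(s^0)$ at some time $t_1$. Since $\varepsilon$ and $e^{-\lambda\tau_0}$ are at most $\delta^2$, for small $\delta$ we have $\tau_0\ge t_1$, and the disturbed trajectory is within $\rho$ at $t_1$. It remains to enlarge $C_1$ by the factor $e^{\lambda t_1}$. In case 3 we can take $t_1=0$.

**Step 3: One cycle.** Put $R=\|\tilde c^0\|+1$. Suppose that $s\in\mathcal K$, that $\|\tilde c\|\le R$, and that Rest has ended within $C_1\theta\omega$ of $z^{eq}(s)$. Then $y=\varphi(s)+O(\theta\omega)$.

We claim that, in each of the six remaining phases, the state in the coordinates (4) stays within $O(\theta)$ of $z^{eq}(s)$. Argue phase by phase, using Theorem 1.

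- The functions $\chi,\dot\chi$ are continuous. A change of phase therefore changes the coordinates only by a rotation about $\bar c$, which moves the state by $O(\theta)$.
- The effective set-point $\sigma'$ is $s+D_{Q_l}\tilde c$, $s$, or $s+r_l$. It is within $O(\theta)$ of $s$. For Echo, this follows from (6) and the claim for the preceding Turn.
- The disturbance is $O(\theta)$, by (7) and $\varepsilon\le\theta$.

For small $\delta$, (13) thus applies to each phase and proves the claim.

During Turn and Echo the disturbance is only $O(\varepsilon)$. These phases therefore end within $O(\theta\omega)$ of $z^{eq}(\sigma')$. By (6),

$$
r_l=\varphi(s+D_{Q_l}\tilde c)-\varphi(s)+O(\theta\omega),\qquad r_l'=\varphi(s+r_l)-\varphi(s)+O(\theta\omega).
$$

Write $A=A(s)$. Since $\varphi$ is $C^2$ and $\|\tilde c\|\le R$, Taylor's formula gives

$$
r_l=AD_{Q_l}\tilde c+O(\theta^2\|\tilde c\|+\theta\omega).
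$$

In particular, $\|r_l\|^2=O(\theta^2\|\tilde c\|+\theta\omega)$. A second expansion gives

$$
r'_l=A^2D_{Q_l}\tilde c+O(\theta^2\|\tilde c\|+\theta\omega).
$$

Let $\Pi$ be the orthogonal projection onto $V=\{v:v_1=0\}$. The update (9) becomes

$$
\tilde c^{\,+}=(I-\eta G)\tilde c+\eta\,O(\theta\|\tilde c\|+\omega),\qquad G=\theta^{-2}\sum_l\Pi D_{Q_l}^\top A^2D_{Q_l}\Pi .
$$

Because $A$ is symmetric, so is $G$, and

$$
v^\top Gv=\theta^{-2}\sum_l\|AD_{Q_l}v\|^2\qquad(v\in V).
$$

Thus $0\preceq G\preceq2\|A\|^2I$. For small $\delta$ we have $\|I-\eta G\|\le1$, and so at every $s\in\mathcal K$,

$$
\|\tilde c^{\,+}\|\le\|\tilde c\|+C\eta\delta . \tag{14}
$$

Each $D_{Q_l}$ preserves $V$. If $s\in\mathcal B\cup\{s^0\}$, then (7) and (12) give $G\succeq\mu I$ on $V$. Absorbing the term $O(\theta\|\tilde c\|)$, we obtain

$$
\|\tilde c^{\,+}\|\le(1-\eta\mu/2)\|\tilde c\|+C\eta\omega . \tag{15}
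$$

For $k\ge k_0$ and small $\tilde c$, (10) is the iteration of Step 1 with $\zeta=O(\|\tilde c\|+\theta\omega)$. Fix $r_0\in(0,1)$ such that $\|\tilde c\|\le r_0$ implies $\|\zeta\|\le\delta_1$ for all small $\delta$.

Finally, the cycle ends within $O(\theta)$ of $z^{eq}(s)$, hence within $O(\theta+\eta)$ of $z^{eq}(s^+)$. For small $\delta$ this is less than $\rho$. The next Rest phase therefore satisfies the bound of Step 2 with the same $C_1$.

**Step 4: Induction over the cycles.** We check that $s^k\in\mathcal K$ and $\|\tilde c^k\|\le R$ throughout, and that $\|\tilde c^k\|\le r_0$ for $k\ge k_0$.

For $k\le k_0$ we have $s^k=s^0$, and (15) gives

$$
\|\tilde c^k\|\le e^{-\eta\mu k/2}\|\tilde c^0\|+2C\delta/\mu .
$$

For small $\delta$ this is at most $R$. Since $\eta k_0\ge1/\delta$, it is also at most $r_0/2$ at $k=k_0$.

For $k_0\le k\le k_1$, (14) gives

$$
\|\tilde c^k\|\le r_0/2+C\delta(T+1)\le r_0 .
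$$

Step 1 therefore keeps $s^k$ in $\mathcal K$ and brings it into $\mathcal B$ by cycle $k_1$.

For $k\ge k_1$, (15) preserves $\|\tilde c^k\|\le r_0$, and Step 1 preserves $s^k\in\mathcal B$. This closes the induction.

**Step 5: Conclusions.** For $k\ge k_1$, (15) holds together with

$$
\|s^{k+1}-\bar s\|_*\le(1-\eta\mu)\|s^k-\bar s\|_*+C\eta\big(\|\tilde c^k\|+\omega_k\big).
$$

These two recursions prove statement 1.

For statement 2, $\theta_k$ and $\omega_k=\tau_k^3e^{-\lambda\tau_k}$ are uniformly small for large $\tau_0$ and tend to zero. Hence $s^k\to\bar s$. By (13) and Step 3, during cycle $k$ the transformed state is within

$$
O\big(\theta_k+\theta_{k-1}+\|s^k-s^{k-1}\|\big)
$$

of $z^{eq}(s^k)$. By (8), the change of coordinates (4) tends to the identity, velocities included. Thus $z(t)\to z^{eq}(\bar s)$.

For statement 3, every phase, including Rest, stays within $O(\theta)$ of its equilibrium and has disturbance $O(\theta)$. Hence $u_i=\ddot\chi+Q\ddot p_i'=O(\theta)$. The two recursions give $\|s^k-\bar s\|=O(\omega)$ after a number of cycles independent of the force errors. Applying (13) to the final hold completes the proof. ∎

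## V. Application to Ropes, Nets, and Beams

Let $P$ be the linear map $\delta q\mapsto\delta p$. Differentiating the equilibrium condition gives

$$
Dp^{eq}=KP\,(\nabla^2U_s)^{-1}P^\top .
$$

This matrix is positive definite whenever $\nabla^2U_s$ is. At such a goal, the formation rule automatically has a Hurwitz Jacobian $DH=-Dp^{eq}$, whatever the signs of the eigenvalues of $A$.

### A. Ropes and Nets

A *net* is a connected graph whose vertices are the robots and the masses, with $\mathcal M=\mathbb R^{3n}$. Ropes and mass–spring models of cloth without bending stiffness are examples.

A strand $ab$ has energy $E_{ab}(\|q_a-q_b\|)$, where $E_{ab}$ is $C^3$ and vanishes up to a positive rest length. Beyond that length the strand is *taut* and $E_{ab}''>0$. We assume that $E'_{ab}\to\infty$ as the length grows. Each strand also exerts a damping force $-\gamma_{ab}(\dot q_a-\dot q_b)$ on $a$, and its opposite on $b$, with $\gamma_{ab}>0$. The graph and all these data are unknown.

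**Corollary 1.** *Use the formation rule. Suppose that taut strands connect all robots at the equilibrium for $s^0$, and also when the net hangs at rest from $\bar p$. Then Theorem 2 applies from every initial state. With exact sensors and the tuning of its statement 2, $p(t)\to\bar p$ and the net comes to rest in its unique hanging shape.*

*Proof.* The potential $U_s$ is convex. It is coercive because the graph is connected and the strand energies grow superlinearly.

A taut strand contributes to the Hessian a positive definite form in $\delta q_a-\delta q_b$. At equilibrium, every component of the taut graph contains a robot, since otherwise nothing would balance its weight. The Hessian of $U_s$ is therefore positive definite there. Hence the equilibrium is unique and is $C^2$ in $s\in\mathbb R^{3N}$.

The total damping matrix is positive definite. The linearization is thus Hurwitz, and LaSalle's principle gives global attractivity [17].

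Any hanging shape $\bar x$ for the positions $\bar p$ defines a set-point $\bar s=\bar p+\nabla_pE(\bar p,\bar x)/K$ with $p^{eq}(\bar s)=\bar p$. Such a shape exists by coercivity. Since $Dp^{eq}\succ0$ everywhere,

$$
(s-\bar s)^\top\big(p^{eq}(s)-\bar p\big)>0\qquad(s\ne\bar s).
$$

So $\bar s$ and $\bar x$ are unique, and $\|s-\bar s\|^2$ is a strict global Lyapunov function for (3).

Finally, suppose $A(s)v=0$ and let $\delta q=Dq^{eq}(s)v$. Then $\delta p=v$, and the linearized equilibrium condition reduces to $\nabla^2E\,\delta q=0$. Thus $\delta q$ is constant on each taut component. If one component contains all robots, $v_1=0$ forces $v=0$. ∎

### B. The Suspended Beam

Consider the beam of [1], taken slender so that roll is ignored. Its attachment points $b_1,b_2$ are a distance $L$ apart. Its mass is $m$, and its CoM is $(1-\beta)b_1+\beta b_2$ with $0<\beta<1$. Two rigidly linked masses on its axis reproduce these data and its transverse inertia, all of which are unknown.

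Here each robot knows the rest length $l_{0i}$ and stiffness $\kappa_i$ of its own cable. It can therefore compute

$$
b_i=p_i-l_i(f_i),\qquad l_i(f)=\Big(l_{0i}+\frac{\|f\|}{\kappa_i}\Big)\frac f{\|f\|},
$$

using $f_i=Ky_i$. Let $\bar n$ be the desired unit direction of $b_1-b_2$, assumed non-vertical. Choose $\gamma>0$ and $L_0>L+\gamma mg$, which needs only upper bounds on $L$ and $m$. Use the rules

$$
h_1=c_1-b_1,\qquad h_2=c_2-b_2-(L_0+\gamma\,\bar n^\top f_2)\,\bar n .
$$

**Corollary 2.** *There is a set-point $\bar s$ with $b_1=\bar c$ and $b_1-b_2=L\bar n$ such that Assumptions 1 and 2 hold for every $s^0$ sufficiently close to a translate of $\bar s$. Under statement 2 of Theorem 2, the leader's attachment point and the beam's attitude thus converge exactly.*

*Proof.* At the stated pose, equilibrium requires

$$
f_1=(1-\beta)mge_3+t_L\bar n,\qquad f_2=\beta mge_3-t_L\bar n .
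$$

The condition $h_2=0$ gives $t_L=\beta mg\,\bar n^\top e_3+(L_0-L)/\gamma>0$. Both cables are taut, and these forces determine $\bar s$. The Hessian of $U_{\bar s}$ is the positive definite form

$$
K\|\delta p\|^2+\sum_i(\delta p_i-\delta b_i)^\top(Dl_i)^{-1}(\delta p_i-\delta b_i)+\frac{t_L}L\|\delta b_1-\delta b_2\|^2 .
$$

An undamped mode would have $\delta p=0$. Then $\delta f=0$ by (2), and so $\delta b=0$. The linearization is therefore Hurwitz, and Assumption 1 holds near $\bar s$ and its translates.

Along this branch,

$$
\delta f_1=-\delta f_2=\delta t_L\,\bar n+\frac{t_L}L(\delta b_1-\delta b_2),\qquad \bar n^\top(\delta b_1-\delta b_2)=0 . \tag{16}
$$

Also $\delta s=\delta b+W\delta f$, where $W=\operatorname{diag}(Dl_i)+I/K\succ0$. If $\delta f=0$, then $\delta s_1=\delta s_2$, which proves nondegeneracy.

Let $\nu$ be an eigenvalue of $DH(\bar s)$, with possibly complex eigenvector $\delta s$. Then

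$$
\nu(\delta b+W\delta f)=-\delta b-\big(0,\ \gamma\bar n\bar n^\top\delta f_2\big).
$$

If $\delta f=0$, then $\nu=-1$. Otherwise multiply by the conjugate transpose $\delta f^*$. By (16), $\alpha:=\delta f^*\delta b=(t_L/L)\|\delta b_1-\delta b_2\|^2$, and

$$
\nu=-\frac{\alpha+\gamma|\delta t_L|^2}{\alpha+\delta f^*W\delta f}<0 .
$$

So (3) converges from every set-point near $\bar s$. Translating all initial set-points by $v\in\mathbb R^3$ adds $e^{-t}v$ to each component of the solution, which covers the translates. ∎

**Remark 1.** The Hessian above stays positive definite for slightly negative $t_L$, and (16) still gives nondegeneracy. The formation rule therefore also regulates, locally, formations that slightly compress the beam. These are unstable under the constant-force follower of [1].

## VI. The Role of the Acceleration on the Error Caused by Uncertainties

Turning about $e_1$ requires a common acceleration $g\theta$, and the error in Theorem 2 grows like $\varepsilon/\theta$. We now show that no design avoids this trade-off.

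Let two robots carry one mass $m$ on two viscoelastic bands of zero rest length:

$$
f_1=\frac\kappa\beta\,\mathcal D(p_1-x),\qquad f_2=\frac\kappa{1-\beta}\,\mathcal D(p_2-x), \tag{17}
$$

where

$$
\mathcal D=1+\frac2\Omega\frac d{dt},\qquad \Omega^2=\frac{\kappa}{m\beta(1-\beta)} .
$$

The parameter $\beta$ is the fraction of the horizontal span at which the mass hangs. Only $\beta$ is unknown, with $|\beta-\frac12|\le\Delta_\beta<\frac12$.

Fix desired positions $\bar p$ and a radius $R_0\ge\Delta_\beta mg/\kappa$. The system starts at rest, with the mass in equilibrium and $\|p(0)-\bar p\|\le R_0$. The *height error* of a trajectory is

$$
\limsup_{t\to\infty}\big|e_3^\top\big(p_2-p_1-(\bar p_2-\bar p_1)\big)\big| .
$$

Consider deterministic causal controllers that produce global trajectories with $\|u_i\|\le a$. They may use the measurements of **both** robots. Let $\mathcal E(\varepsilon,a)$ be the infimum, over these controllers, of the worst height error over $\beta$, the origins, the initial states, and the force errors.

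**Theorem 3 (accuracy limit).** *For all $\varepsilon,a>0$,*

$$
\mathcal E(\varepsilon,a)\ \ge\ \frac g\kappa\,\min\Big\{m\Delta_\beta,\ \frac{3\varepsilon}{8a}\Big\}. \tag{18}
$$

*Conversely, there is a constant $C$ such that $\mathcal E(\varepsilon,a)\le C\varepsilon/a$ whenever $a$ and $\varepsilon/a$ are sufficiently small. The communication-less controller of Sec. III attains this upper bound.*

*Proof.* Put $F=f_1+f_2=m(\ddot x+ge_3)$. Equations (17) give

$$
f_1=(1-\beta)F-\kappa\mathcal D(p_2-p_1),\qquad f_2=\beta F+\kappa\mathcal D(p_2-p_1), \tag{19}
$$

and

$$
\ddot x+ge_3=\Omega^2\,\mathcal D\big((1-\beta)p_1+\beta p_2-x\big).
$$

Starting from equilibrium, the last equation yields $\ddot x=(1-\beta)v_1+\beta v_2$, where

$$
v_i=\Gamma*u_i,\qquad \Gamma(t)=\Omega(2-\Omega t)e^{-\Omega t}.
$$

Since $\int_0^\infty|\Gamma|\,dt=1+2e^{-2}<4/3$, we have $\|v_i\|\le4a/3$.

Set

$$
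b=\min\Big\{\Delta_\beta,\frac{3\varepsilon}{8ma}\Big\},\qquad \ell=\frac{bmg}\kappa,\qquad \beta_\pm=\frac12\pm b .
$$

The two loads $\beta_\pm$ have the same $\Omega$. Start them with $p_1^\pm=\bar p_1$ and $p_2^\pm=\bar p_2\mp\ell e_3$. Choose the origins of robot 2 so that its initial position readings agree.

Run the controller on the load $\beta_+$ with exact sensors, and apply the resulting inputs to the load $\beta_-$. The position and velocity readings agree at all times, while

$$
p_1^-=p_1^+,\qquad p_2^--p_2^+=2\ell e_3 .
$$

Subtract the two instances of (19). The weight terms cancel the offset terms, because $\kappa\ell=bmg$. What remains is

$$
f_1^+-f_1^-=-2bm\,v_1,\qquad f_2^+-f_2^-=2bm\,v_2 .
$$

Both differences have norm at most $8bma/3\le\varepsilon$. Hence $\hat f=f^+$ is an admissible measurement for the load $\beta_-$. The second trajectory is therefore also a closed-loop trajectory of the same controller.

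The relative heights in the two trajectories differ by $2\ell$ at all times. One of the two height errors is thus at least $\ell$, which proves (18).

For the upper bound, use the formation rule with $s_i^0=p_i(0)+\hat f_i(0)/K$ and $c_2^0=p_2(0)$. The held system is affine, with positive definite mass, damping, and stiffness matrices. By (19), $A$ is constant, independent of $\beta$, and has only the common translations as its kernel. Also $Dp^{eq}\succ0$. Assumptions 1 and 2 therefore hold globally.

The matrices depend continuously on $\beta$, which ranges over a compact interval, and the initial data are bounded. All constants in the proof of Theorem 2 can thus be chosen uniformly over the family. The initial state is within $O(\varepsilon)$ of $z^{eq}(s^0)$.

Take $\eta=\theta=a/C$, with $C$ from Theorem 2, and choose $\tau$ so that $e^{-\lambda\tau}\le\varepsilon$. For small $a$ and $\varepsilon/a$, statement 3 gives $\|u_i\|\le a$ and a final error $O(\varepsilon/a)$. ∎

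**Remark 2.** If the desired horizontal span is $d>0$, the horizontal internal force is $\kappa d$. For $a\le3\varepsilon/(8m\Delta_\beta)$, (18) gives

$$
\frac{\mathcal E}{d}\ \ge\ \frac{\Delta_\beta\,mg}{\text{horizontal internal force}} .
$$

The right side is the error in the tangent of the pitch found in [1] for a relative CoM error $\Delta_\beta$. There it describes one controller acting on a rigid beam. For the deformable loads (17) and accelerations this low, it bounds every controller, even with unlimited communication. For any fixed $a>0$, in contrast, the optimal error tends to zero with $\varepsilon$.

## VII. Conclusions

Two properties of the load replace its model. Euclidean and Galilean invariance turn disagreement about the goal into a measurable change of force. The symmetry of the stiffness matrix turns that change into a descent direction. Under Assumptions 1 and 2, and with exact sensors, non-communicating robots reach the same equilibrium that they would reach with a common frame and a shared goal. On the family (17), communication does not improve the order of the attainable accuracy for small $a$ and $\varepsilon/a$.

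The results are theoretical, and no simulations or experiments are reported. The controller is slow, its admissible tuning depends on the load, and the beam result is local in the initial shape. Air drag, odometry drift, clock and heading errors, and collision avoidance are not covered and are left for future work.
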